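\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mc}{\mathcal}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}

\title{Exact Data-Independent Mixed-Integer Conic Formulations\\ of Sparse PCA Break Down at Two Components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse principal component analysis (PCA) with one component can be written exactly as a mixed-integer semidefinite problem whose constraints do not involve the data. We show that this does not extend to a second component. Consider $r\ge2$ orthonormal components in $\R^p$ with at most $k$ non-zero entries each, where $15\le k\le p-r-22$. No finite formulation with data-independent constraints attains the optimal value for every covariance matrix, even if it uses unbounded integer variables and any number of semidefinite, exponential and power cones. The cause is orthogonality: for $n\ge7$, the convex hull of the pairs $(uu^\top,vv^\top)$ with $u,v\in\R^n$ orthonormal has no representation by these cones. The same method shows that the lifted convex hull of the two-trust-region subproblem has no such representation under a curvature condition, which holds for an explicit pair of ellipsoids in $\R^5$. The results are unconditional and concern exact formulations only.
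\end{abstract}

\noindent\textbf{Keywords:} Sparse PCA, Mixed-Integer Conic Optimization, Spectrahedral Shadows

\section{Introduction}
Sparse PCA summarizes a dataset by directions of large variance that each involve few features. One direction is seldom enough, since even a scatter plot needs two. Given a covariance matrix $\Sigma\in S^p_+$, the problem of finding $r$ such directions is
\begin{equation}\label{spca}
v(\Sigma):=\max_{u_1,\dots,u_r\in\R^p}\ \sum_{l=1}^r u_l^\top\Sigma u_l
\quad\text{s.t.}\quad u_1,\dots,u_r\text{ orthonormal},\quad \|u_l\|_0\le k\ \ \forall l\in[r].
\end{equation}

For $r=1$, \citet{bcp} replace $u_1u_1^\top$ by a matrix $X$, model its support with binary variables, and prove that the rank constraint on $X$ is redundant. The result is a mixed-integer semidefinite optimization problem (MISDO). Its feasible set $\mc S$ depends only on $(p,k)$ and satisfies
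\begin{equation}\label{exact}
v(\Sigma)=\sup_{X\in\mc S}\ \langle\Sigma,X\rangle\qquad\forall\,\Sigma\in S^p_+ .
\end{equation}
We call a set with this property \emph{exact}. Their cutting-plane method and their relax-and-round method both start from this formulation. They suggest that the approach may reach well beyond one sparse component, and they discuss several components with common or disjoint supports. For general supports, \citet{cp} report that they know of no MISDO formulation, and they keep rank constraints in their own.

We prove that there is none, even in a much larger modeling language. Call a set \emph{mixed-integer conic representable} if it can be described by finitely many real and integer auxiliary variables and finitely many linear, semidefinite, exponential cone and power cone constraints. Section~\ref{sec:shadows} gives the formal definition.

\begin{theorem}\label{thm:main}
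Let $r\ge2$ and $15\le k\le p-r-22$. Then:
\begin{enumerate}
\item[(a)] no mixed-integer conic representable set $\mc S$ satisfies \eqref{exact};
\item[(b)] the set of valid upper bounds $\{(\Sigma,\theta):\Sigma\succeq0,\ v(\Sigma)\le\theta\}$ is not mixed-integer conic representable.
\end{enumerate}
\end{theorem}

For example, the theorem covers two components with $k=20$ out of $p=50$ features. It puts no limit on the size of the formulation or the range of the integer variables, and it allows arbitrary real coefficients. Hence no finite list of data-independent conic inequalities can replace the rank constraints, and no fixed level of a moment hierarchy for the constraints of \eqref{spca} is exact on all instances.

Some restriction on $k$ is necessary. For $k=1$ the problem is a linear program, and for $k=p$ it is ordinary PCA, which is a semidefinite program \citep{ow}. We have not optimized the constants $15$ and $22$. The theorem gives no size bound for approximate formulations. It also does not cover formulations whose constraints are built from $\Sigma$, except when $\Sigma$ enters affinely as in (b).

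\subsection{Background and Literature Review}

\paragraph{Formulations of Sparse PCA:}
The semidefinite approach to sparse PCA goes back to \citet{daspremont}. Exact MISDO formulations for one component are given by \citet{gp}, \citet{bcp} and \citet{lx}, and \citet{cl26} study a more recent relaxation. For several components, \citet{cp} develop conic relaxations and rounding methods, and \citet{dz} study hardness and approximation when supports overlap. If the supports are required to be equal or disjoint, then fixing them leaves ordinary eigenvalue problems, so exact formulations exist. If they overlap partially, fixing them leaves a sum of quadratic forms over orthonormal vectors in different subspaces. \citet{gbb} analyze a semidefinite relaxation for a closely related problem, in which each vector has its own quadratic form.

\paragraph{Limits of Semidefinite Representations:}
\citet{scheiderer} found the first convex semialgebraic sets that are not projections of spectrahedra. Later examples include sets of separable states \citep{fawzi}, cones of curvature operators \citep{bkm} and the copositive cone of order five \citep{bkt}. Our test in Section~\ref{sec:test} follows Scheiderer's idea, which is to factor nonnegative functions through the lift, as in \citet{gpt}, and to look for a local failure of sums of squares at a point where the factors are regular. We state the test in terms of rescaled limits and extend it to exponential and power cones. The main difficulty lies in applying it, because the objective of \eqref{spca} is only a sum of quadratic forms in separate vectors. A different line of work bounds the size of semidefinite formulations that do exist \citep{lrs,kl}.

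\paragraph{Limits of Integer Variables:}
\citet{lvz} show that rank constraints are not mixed-integer convex representable. This does not rule out \eqref{exact}, as the case $r=1$ shows, because an exact set may contain matrices of any rank. They also prove that compact representable sets are finite unions of convex sets under a rationality assumption. We need a version for closures that has no such assumption and preserves the type of cone. Its proof uses the flatness theorem, in the manner of \citet{cwz}.

\subsection{Contributions and Structure}
The proof of Theorem~\ref{thm:main} has three steps, and the first two apply to other problems as well.
\begin{itemize}
\item In Section~\ref{sec:integer}, we remove the integer variables. An exact mixed-integer formulation exists if and only if the convex hull of the feasible projection matrices has a continuous conic representation.
\item In Section~\ref{sec:test}, we show that a conic representation forces certain rescaled limits of valid inequalities to be sums of squares.
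\item In Section~\ref{sec:two}, we give a valid inequality for two orthonormal vectors in $\R^7$ whose equality set is a curved surface that fails this test. We then realize the surface on a face of sparse PCA.
\item In Section~\ref{sec:ext}, we treat a sparsity budget shared by the components, non-negative sparse PCA, and the two-trust-region subproblem.
\end{itemize}

\paragraph{Notation:}
We write $[r]=\{1,\dots,r\}$. The symmetric $p\times p$ matrices form $S^p$, with positive semidefinite cone $S^p_+$, trace inner product $\langle\cdot,\cdot\rangle$ and identity $\I$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_0$ counts non-zero entries. The orthogonal projection onto a subspace $V$ is $\Pi_V$.

\section{From Mixed-Integer Formulations to Convex Hulls}\label{sec:integer}
We first record the closure properties of conic representations, and then show that integer variables do not help in \eqref{exact}. Every statement in this section also holds, with the same proof, if only semidefinite cones are allowed.

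\subsection{Conic Shadows}\label{sec:shadows}
The \emph{standard cones} are $S^n_+$ for $n\ge1$, the exponential cone $\mathrm{cl}\{(x,y,z):y>0,\ ye^{x/y}\le z\}$, and the power cones $\{(x,y,z):x,y\ge0,\ x^\alpha y^{1-\alpha}\ge|z|\}$ for $0<\alpha<1$. Linear and second-order cone constraints are special cases of semidefinite constraints.

A \emph{conic shadow} is a set $\pi(\mc L\cap\mc K)$, where $\mc K$ is a finite product of standard cones, $\mc L$ is an affine subspace and $\pi$ is an affine map. It is a \emph{spectrahedral shadow} if all factors of $\mc K$ are semidefinite. Conic shadows are closed under finite intersections, products, affine images and affine preimages. A set is \emph{mixed-integer conic representable} if it equals
\begin{equation}\label{mic}
\{x\in\R^n:\ (x,z)\in\mc M\text{ for some }z\in\Z^q\}
\end{equation}
for some $q\ge0$ and some conic shadow $\mc M$. We write $\mc C^+$ for the cone of affine functions that are nonnegative on a set $\mc C$. The following facts are standard.

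\begin{lemma}\label{lem:basic}\leavevmode
\begin{enumerate}
\item[(a)] Every nonempty conic shadow $\mc C$ has a representation $\pi(\mc L\cap\mc K)$ such that $\ell\in\mc C^+$ if and only if
\begin{equation}\label{dual}
\ell(\pi(Y))=\mu+\langle Z,Y\rangle\quad\forall\,Y\in\mc L
\end{equation}
for some $\mu\ge0$ and some $Z$ in the dual cone $\mc K^*$. Moreover, $\mc C^+$ is a conic shadow.
\item[(b)] The closed convex hull of a finite union of conic shadows is a conic shadow.
\item[(c)] If $\conv\mc X$ is a conic shadow and $\ell\in\mc X^+$, then $\conv\{x\in\mc X:\ell(x)=0\}$ is a conic shadow.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Replace $\mc K$ by its smallest face containing $\mc L\cap\mc K$, and work in the span of that face. Faces of semidefinite cones are isomorphic to semidefinite cones, and proper faces of the other standard cones are isomorphic to orthants. So $\mc K$ is still a product of standard cones, and $\mc L$ now meets its interior. Conic duality gives \eqref{dual}. This is a linear condition on $(\ell,\mu,Z)$, and each standard cone is linearly isomorphic to its dual. Hence $\mc C^+$ is a conic shadow.

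(b) For nonempty shadows $\mc C_i$, the set $\mc N=\bigcap_i\mc C_i^+$ is a conic shadow. The closed convex hull consists of the points $x$ for which the function $\ell\mapsto\ell(x)$ belongs to $\mc N^+$.

(c) The set equals $\{x\in\conv\mc X:\ell(x)=0\}$.
\end{proof}

\subsection{Removing the Integer Variables}

\begin{lemma}\label{lem:integer}
If $\mc S$ is bounded and mixed-integer conic representable, then $\mc S$ has the same closure as a finite union of conic shadows. In particular, its closed convex hull is a conic shadow.
\end{lemma}
\begin{proof}
The flatness theorem \citep[see][]{kannan} says that a convex body in $\R^q$ with no interior integer point has width at most a constant $c_q$ with respect to some $w\in\Z^q\setminus\{0\}$. We use the following consequence. If a convex set has nonempty interior and no integer point, then $w^\top z$ is bounded on it for some $w\in\Z^q\setminus\{0\}$. To see this, apply the theorem to the closures of larger and larger bounded parts of the set, all containing a fixed ball. The ball leaves only finitely many possible $w$, so one of them works for all these parts.

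Write $\mc S$ as in \eqref{mic} and argue by induction on $q$. The cases $q=0$ and $\mc S=\emptyset$ are trivial. After adding box constraints on $x$, we may assume that the projection $\mc M_x$ of $\mc M$ onto $x$ is bounded. Let $\mc M_z$ be the projection onto $z$.

Suppose that $\mc M_z$ has empty interior, or that $w^\top z$ is bounded on it for some $w\in\Z^q\setminus\{0\}$. In both cases the integer points of $\mc M_z$ lie in finitely many rational hyperplanes. The integer points of each such hyperplane have the form $z_0+Tz'$ with $z'\in\Z^{q-1}$. So $\mc S$ is a finite union of bounded sets with $q-1$ integer variables, and the induction hypothesis applies.

Otherwise, fix $(x_0,z_0)\in\mc M$ and $0<\eta<1$. The set $(1-\eta)z_0+\eta\mc M_z$ has nonempty interior, and no non-zero integer functional is bounded on it. It therefore contains an integer point. So there is $(x,z)\in\mc M$ such that $(1-\eta)z_0+\eta z\in\Z^q$. By convexity, $(1-\eta)x_0+\eta x\in\mc S$, and this point is within $\eta\,\mathrm{diam}(\mc M_x)$ of $x_0$. Hence $\mc S$ is a dense subset of the conic shadow $\mc M_x$.

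The last claim follows from Lemma~\ref{lem:basic}(b).
\end{proof}

An exact set need not be bounded, because \eqref{exact} only tests positive semidefinite objectives. The next result deals with this.

\begin{proposition}\label{prop:equiv}
Let $\mc X\subset S^p$ be a nonempty compact set of orthogonal projection matrices of rank $r\ge1$, and let $h(H)=\max_{X\in\mc X}\langle H,X\rangle$ for $H\in S^p$. The following are equivalent:
\begin{enumerate}
\item[(i)] $\conv\mc X$ is a conic shadow;
\item[(ii)] some mixed-integer conic representable $\mc S\subseteq S^p$ satisfies $h(\Sigma)=\sup_{X\in\mc S}\langle\Sigma,X\rangle$ for all $\Sigma\succeq0$;
\item[(iii)] $\{(\Sigma,\theta):\Sigma\succeq0,\ h(\Sigma)\le\theta\}$ is mixed-integer conic representable.
\end{enumerate}
\end{proposition}
\begin{proof}
Statement (i) implies (ii) trivially, and implies (iii) by Lemma~\ref{lem:basic}(a). For the converses, put $\delta=1/(4p)$ and
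\[
\mc D=\{(H,\theta):\ \|H\|\le\delta,\ h(H)\le\theta\le1\}.
\]
We have $|h(H)|\le r\delta\le1/4$ when $\|H\|\le\delta$. By separation, $X\in\conv\mc X$ if and only if $\theta-\langle H,X\rangle\ge0$ on $\mc D$. By Lemma~\ref{lem:basic}(a), it suffices to show that $\mc D$ is a conic shadow. Note that $h(\I+H)=r+h(H)$.

Under (iii), this identity shows that $\mc D$ is mixed-integer conic representable. It is also compact and convex, so Lemma~\ref{lem:integer} applies.

Under (ii), testing with $\Sigma=uu^\top$ shows that $X\preceq\I$ on $\mc S$. Hence $\mc S'=\{X\in\mc S:\tr X\ge r-1\}$ is bounded, and its closed convex hull $\mc C$ is a conic shadow. Let $\Sigma=\I+H$ with $\|H\|\le\delta$. For $X\in\mc S\setminus\mc S'$,
\[
\langle\Sigma,X\rangle=\tr\Sigma-\langle\Sigma,\I-X\rangle\le(1+\delta)p-(1-\delta)(p-r+1)\le r-\tfrac12 ,
\]
whereas $h(\Sigma)\ge r-\frac14$. So $r+h(H)=\max_{X\in\mc C}\langle\I+H,X\rangle$. Thus $h(H)\le\theta$ if and only if the function $X\mapsto r+\theta-\langle\I+H,X\rangle$ belongs to $\mc C^+$. It follows that $\mc D$ is a conic shadow.
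\end{proof}

\section{A Sum-of-Squares Test for Conic Shadows}\label{sec:test}
We now derive a necessary condition for a set to be a conic shadow. Given positive integer weights $w_1,\dots,w_e$, write $\delta_\eps(x)=(\eps^{w_1}x_1,\dots,\eps^{w_e}x_e)$ for $x\in\R^e$.

\begin{theorem}\label{thm:test}
Let $\mc C$ be a conic shadow, let $\Omega\subseteq\R^d$ be nonempty, open and semialgebraic, and let $\psi:\Omega\to\mc C$ be semialgebraic. There is a point $\omega^*\in\Omega$ with the following property. Let $\chi$ be an analytic map from a neighborhood of $0\in\R^e$ to $\Omega$ with $\chi(0)=\omega^*$. Suppose that, for some weights, some functions $\ell_\eps\in\mc C^+$ and some polynomial $f$,
\[
\ell_\eps\big(\psi(\chi(\delta_\eps x))\big)\to f(x)\qquad\text{uniformly on }\|x\|\le1\text{ as }\eps\downarrow0 .
\]
Then $f$ is a sum of squares of polynomials.
\end{theorem}

\begin{remark}\label{rem:cl}
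We will contradict this conclusion with two polynomials of \citet{choilam},
\[
f_1(s,\tau)=s^4\tau^2+\tau^4+s^2-3s^2\tau^2,\qquad
f_2(t)=t_1^4+t_2^2t_3^2+t_2^2+t_3^2-4t_1t_2t_3 .
\]
Both are nonnegative by the AM--GM inequality, and neither is a sum of squares. Indeed, a square in such a sum can only use monomials from half the Newton polytope \citep{reznick}. For $f_1$ these are $s^2\tau,\tau^2,s,s\tau$, so the coefficient of $s^2\tau^2$ would be nonnegative. For $f_2$ they are $t_1^2,t_2t_3,t_2,t_3$, so $f_2$ would be even in $t_1$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
Semialgebraic sets and standard cones are definable in the o-minimal structure $\R_{\mathrm{an},\exp}$. We use two properties of this structure \citep{vdm,vdd}. First, every definable family of nonempty sets has a definable selection. Second, it has analytic cell decomposition. In particular, finitely many definable functions on a nonempty open set are all analytic on some nonempty open subset, which can be chosen inside one part of any given finite definable partition.

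\emph{Step 1: analytic factors.} Take the representation from Lemma~\ref{lem:basic}(a), and select definably $Y(\omega)\in\mc L\cap\mc K$ with $\pi(Y(\omega))=\psi(\omega)$. For each semidefinite block $Y_i(\omega)$, the square root $Y_i(\omega)^{1/2}$ is definable.

Each remaining block lies in a cone that, in suitable linear coordinates, is generated by $D\times\{1\}$ for a compact convex definable set $D\subset\R^2$. The extreme points of $D$ form a definable set that contains no segment. By cell decomposition, this set is a finite union of points and of graphs of analytic functions $\varphi$ on open intervals, with $\varphi''$ nowhere zero. By Carath\'eodory's theorem, the block is a sum of three vectors of the form $g(\omega)^2(\theta(\omega),\theta'(\omega),1)$ with $(\theta,\theta')$ extreme in $D$. We select these vectors definably.

Pass to a nonempty open subset of $\Omega$ on which all selected functions and square roots are analytic, and on which each selected extreme point stays in one piece. Let $\omega^*$ be any point of this subset. By \eqref{dual}, every $\ell\in\mc C^+$ satisfies, near $\omega^*$,
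\begin{equation}\label{factor}
\ell(\psi(\omega))=\mu+\sum_i\big\|Z_i^{1/2}Y_i(\omega)^{1/2}\big\|_F^2+\sum_j g_j(\omega)^2\,\lambda_j(\theta_j(\omega)).
\end{equation}
Here $\|\cdot\|_F$ is the Frobenius norm, and only $\mu$, $Z_i$ and $\lambda_j$ depend on $\ell$. If the $j$th piece is a point, $\lambda_j$ is a nonnegative constant. Otherwise $\lambda_j$ is a linear combination of $1$, $\theta$ and $\varphi_j(\theta)$ that is nonnegative on a fixed open interval containing $\theta_j(\omega^*)$.

\emph{Step 2: the last terms are asymptotically sums of squares.} Fix $j$ whose piece is a graph. Put $\theta^*=\theta_j(\omega^*)$, and let $\lambda_\eps$ be the function $\lambda_j$ that belongs to $\ell_\eps$. We claim that, along a subsequence, there are polynomials $P_\eps$ of degree at most two, nonnegative on $\R$, such that $\lambda_\eps=(1+o(1))P_\eps$ uniformly on any neighborhoods that shrink to $\theta^*$.

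This is trivial if $\lambda_\eps=0$ along a subsequence. Otherwise we may scale the coefficient vectors to unit length and assume that they converge, so that $\lambda_\eps\to\lambda\neq0$. If $\lambda(\theta^*)>0$, take the constant $P_\eps=\lambda_\eps(\theta^*)$. If $\lambda(\theta^*)=0$, then $\lambda'(\theta^*)=0$ by nonnegativity. So $\lambda$ is not affine, and since $\varphi_j''$ has no zero we get $\lambda''(\theta^*)>0$. Thus $\lambda_\eps$ has a local minimizer $\theta_\eps\to\theta^*$. By Taylor's theorem, the claim holds with
\[
P_\eps(\theta)=\lambda_\eps(\theta_\eps)+\tfrac12\lambda''(\theta^*)(\theta-\theta_\eps)^2 .
\]

Let $\mc V$ be the span of $1$, the entries of the $Y_i^{1/2}$, the $g_j$ and the $g_j\theta_j$, all composed with $\chi$. It is a finite-dimensional space of analytic germs at $0$. Apply the claim to each $j$ in turn. Since every term of \eqref{factor} is nonnegative, we obtain sums of squares $\sigma_\eps$ of elements of $\mc V$ such that $\sigma_\eps(\delta_\eps x)\to f(x)$ uniformly on the unit ball, along a subsequence.

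\emph{Step 3: passing to the limit.} The \emph{order} of a non-zero germ is the least weighted degree of a monomial in its Taylor series. Its \emph{initial form} is the sum of the terms of that degree. Choose a basis $\phi_1,\dots,\phi_N$ of $\mc V$ adapted to the filtration by order, and let $d_1,\dots,d_N$ be the orders. The initial forms of such a basis are linearly independent polynomials. Call their vector $\Phi(x)$. Then
\[
\Phi_\eps(x):=\big(\eps^{-d_i}\phi_i(\delta_\eps x)\big)_{i\in[N]}\to\Phi(x)
\]
uniformly on the unit ball, and $\sigma_\eps(\delta_\eps x)=\Phi_\eps(x)^\top G_\eps\Phi_\eps(x)$ for some $G_\eps\succeq0$. Integrating over the ball shows that $\langle G_\eps,\int\Phi_\eps\Phi_\eps^\top\rangle$ is bounded. Since $\int\Phi_\eps\Phi_\eps^\top\to\int\Phi\Phi^\top\succ0$, the matrices $G_\eps$ are bounded. Any limit point $G\succeq0$ satisfies $f=\Phi^\top G\,\Phi$.
\end{proof}

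\section{Two Orthogonal Components}\label{sec:two}
In this section we prove Theorem~\ref{thm:main}. We find an objective for which every choice of the first vector in a three-dimensional subspace is optimal, while the second vector is forced to be a nonlinear function of the first. Quadratic forms in the second vector then produce the sextic $f_1$.

\subsection{A Valid Inequality and its Equality Set}
Write $a=(a_0,a_1,a_2)\in\R^3$ and $b=(b_0,b^1,b^2)\in\R\times\R^3\times\R^3=\R^7$. Define
\[
D_j=\diag\big(\sqrt j,\sqrt{j+1},\sqrt{j+1}\big)\quad(j=1,2),\qquad
Ea=\tfrac1{\sqrt5}\big(\sqrt2\,a_0,\ D_1a,\ D_2a\big).
\]
For a unit vector $a$ we have $\|D_ja\|^2=j+1-a_0^2$. Hence $E:\R^3\to\R^7$ is an isometry. As $a$ ranges over the unit vectors, $y=a_0a$ ranges over the sphere
\[
\mc Y=\{y=(y_0,y_1,y_2)\in\R^3:\ \|y\|^2=y_0\},
\]
and $y_0=a_0^2$. For $y\in\mc Y$, define the non-zero vector
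\[
m(y)=\Big(\sqrt2\,(2-y_0)(3-y_0),\ -(3-y_0)D_1y,\ -(2-y_0)D_2y\Big)\in\R^7 .
\]

\begin{lemma}\label{lem:ineq}
If $a\in\R^3$ and $b\in\R^7$ are unit vectors with $b^\top Ea=0$, then
\begin{equation}\label{ineq}
a_0^2+b_0^2-\|b^1\|^2-2\|b^2\|^2\le1 .
\end{equation}
For every unit vector $a$, the unit vectors $b$ that satisfy $b^\top Ea=0$ and give equality are exactly $\pm m(y)/\|m(y)\|$, where $y=a_0a$.
\end{lemma}
\begin{proof}
Put $\beta_j=(D_ja)^\top b^j$. Orthogonality reads $\sqrt2\,a_0b_0=-(\beta_1+\beta_2)$. Using $\|b\|=1$, the slack in \eqref{ineq} equals
\begin{align*}
(1-a_0^2)\|b\|^2-b_0^2+\sum_{j=1}^2j\|b^j\|^2
&=\sum_{j=1}^2\|D_ja\|^2\|b^j\|^2-a_0^2b_0^2\\
&=\sum_{j=1}^2\Big(\|D_ja\|^2\|b^j\|^2-\beta_j^2\Big)+\tfrac12(\beta_1-\beta_2)^2 .
\end{align*}
This is nonnegative by the Cauchy--Schwarz inequality. Orthogonality and equality hold together if and only if each $b^j$ is a multiple of $D_ja$ and $\beta_1=\beta_2=-a_0b_0/\sqrt2$. This says that
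\[
b^j=-\frac{b_0\,D_jy}{\sqrt2\,(j+1-y_0)}\qquad(j=1,2),
\]
which means that $b$ is a multiple of $m(y)$.
\end{proof}

\subsection{The Equality Set Fails the Test}

\begin{proposition}\label{prop:B}
The set $\mc B=\conv\{m(y)m(y)^\top/\|m(y)\|^2:\ y\in\mc Y\}$ is not a conic shadow.
\end{proposition}
\begin{proof}
The last six coordinates of $m(y)$ span the functions $y_i$ and $y_0y_i$ for $i=0,1,2$. Together with the first coordinate, they also span the constants. So the span $\mc F$ of the coordinates contains every affine function of $y$, and its product with $y_0$. If $F$ is a quadratic form in elements of $\mc F$, then $F(y)/\|m(y)\|^2$ is a linear function of $m(y)m(y)^\top/\|m(y)\|^2$.

Suppose that $\mc B$ is a conic shadow. Parametrize the open hemisphere $\{y\in\mc Y:y_1>0\}$ by $(y_0,y_2)$, and apply Theorem~\ref{thm:test} with $\psi=mm^\top/\|m\|^2$. Let $y^*$ be the resulting point of the hemisphere. Define
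\[
\tau=y_0-y_0^*,\qquad
s=\frac{y_1^*y_2-y_2^*y_1}{\sqrt{(y_1^*)^2+(y_2^*)^2}},\qquad
\Delta=\|y-y^*\|^2 .
\]
On $\mc Y$ we have $\Delta=y_0-2y^\top y^*+y_0^*$, so all three are affine functions of $y$ there. Hence $\tau\Delta$, $\tau^2$, $s$ and $s\tau$ belong to $\mc F$. Also $\Delta\ge s^2$, because $s$ is the component of $y-y^*$ along a unit vector. Put
\[
F_\eps(y)=\eps^{-8}(\tau\Delta)^2+\eps^{-8}(\tau^2)^2+\eps^{-2}s^2-3\eps^{-6}(s\tau)^2 .
\]
The product of the first three terms is $\eps^{-18}\tau^6\Delta^2s^2\ge(\eps^{-6}s^2\tau^2)^3$. By the AM--GM inequality, $F_\eps\ge0$ on all of $\mc Y$. Therefore $\|m(y^*)\|^2F_\eps(y)/\|m(y)\|^2$ is given by a function $\ell_\eps\in\mc B^+$.

Near $y^*$, the pair $(s,\tau)$ is an analytic coordinate system on $\mc Y$. Indeed, the component of $(y_1,y_2)$ along $(y_1^*,y_2^*)$ is $\sqrt{y_0(1-y_0)-s^2}$, and $0<y_0^*<1$. This component differs from its value at $y^*$ by $O(|\tau|+s^2)$, so
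\[
\Delta=s^2+O(\tau^2+s^4).
\]
Let $\chi$ be this chart, and substitute $(\eps s,\eps^2\tau)$ for $(s,\tau)$. Then $\eps^{-2}\Delta\to s^2$ and $\|m(y)\|\to\|m(y^*)\|$. Thus $\ell_\eps$ converges, uniformly on bounded sets, to
\[
s^4\tau^2+\tau^4+s^2-3s^2\tau^2=f_1(s,\tau).
\]
By Theorem~\ref{thm:test}, $f_1$ is a sum of squares. This contradicts Remark~\ref{rem:cl}.
\end{proof}

This already shows that maximizing $u^\top Au+v^\top Bv$ over orthonormal pairs has no conic formulation that is exact for all $A$ and $B$.

\begin{corollary}\label{cor:pairs}
For $n\ge7$, the set $\conv\{(uu^\top,vv^\top):u,v\in\R^n\text{ orthonormal}\}$ is not a conic shadow.
\end{corollary}
\begin{proof}
Suppose that it is, and regard $\R^7$ as a subspace of $\R^n$. The squared distances from $u$ to the range of $E$ and from $v$ to $\R^7$ are nonnegative linear functions of $(uu^\top,vv^\top)$. By Lemma~\ref{lem:basic}(c), we may restrict to pairs $(u,v)=(Ea,b)$. By the same lemma, we may then restrict to equality in \eqref{ineq}. Projecting onto the second matrix gives $\mc B$, which contradicts Proposition~\ref{prop:B}.
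\end{proof}

\subsection{Embedding the Pair in Sparse PCA}
In Problem~\eqref{spca}, all components share one objective matrix and choose their own supports. We now use the sparsity constraint to give two of them the different roles of $a$ and $b$.

\begin{lemma}\label{lem:embed}
Let $n_1\ge7$, let $n_0=3$ or $n_0\ge10$, and put $\bar n_0=\max(n_0-9,0)$. There are isometries $J_1:\R^3\to\R^{n_0+2n_1}$ and $J_2:\R^7\to\R^{n_0+2n_1}$ such that:
\begin{enumerate}
\item[(a)] $J_2^\top J_1=E/4$;
\item[(b)] $\|J_1a\|_0\le n_0+n_1$ and $\|J_2b\|_0\le n_0+n_1$ for all $a$ and $b$;
\item[(c)] $\|J_1a+J_2b\|_0\ge\bar n_0+n_1-6$ if $(a,b)\ne0$;
\item[(d)] $\|J_1a+J_2b\|_0\ge\bar n_0+2n_1-8$ if $a\ne0$ and $b\ne0$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $n\ge d$, let $F_{n,d}$ be obtained by orthonormalizing the columns of an $n\times d$ Vandermonde matrix with distinct nodes. A non-zero vector in its range has at most $d-1$ zero entries. Let $R_0=\frac12[\,\I\ \ E^\top]\in\R^{3\times10}$, and set
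\[
R=R_0\quad\text{if }n_0=3,\qquad R=F_{n_0,10}\big(R_0^\top R_0+\tfrac14\I\big)^{1/2}\quad\text{if }n_0\ge10 .
\]
Split $R=[\,R_1\ \ R_2\,]$ into three and seven columns. In both cases $R_2^\top R_1=E/4$ and $R_j^\top R_j\preceq\I/2$. Using blocks of sizes $n_0,n_1,n_1$, define
\[
J_1a=\big(R_1a,\ F_{n_1,3}(\I-R_1^\top R_1)^{1/2}a,\ 0\big),\qquad
J_2b=\big(R_2b,\ 0,\ F_{n_1,7}(\I-R_2^\top R_2)^{1/2}b\big).
\]
These are isometries that satisfy (a) and (b). In $J_1a+J_2b$, the first block has at least $\bar n_0$ non-zero entries if $(a,b)\ne0$. The second has at least $n_1-2$ if $a\ne0$, and the third has at least $n_1-6$ if $b\ne0$. This gives (c) and (d).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mc X$ be the compact set of matrices $X=\sum_lu_lu_l^\top$ with $u_1,\dots,u_r$ feasible in \eqref{spca}. By Proposition~\ref{prop:equiv}, it suffices to show that $\conv\mc X$ is not a conic shadow. Suppose that it is.

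Apply Lemma~\ref{lem:embed} with $(n_0,n_1)=(3,k-3)$ if $k\le27$, and with $(n_0,n_1)=(k-18,18)$ if $k\ge28$. Then $n_0+n_1=k$. The bound in (d) is $2k-14$ in the first case and $k+1$ in the second, so it exceeds $k$. Also $n_0+2n_1\le k+24\le p-(r-2)$.

Place the ranges $V_1,V_2$ of $J_1,J_2$ in the first $n_0+2n_1$ coordinates of $\R^p$, and let $W$ be the span of the next $r-2$ coordinate vectors. By (c), the sum $V=V_1+V_2$ is direct. By (d),
\begin{equation}\label{split}
\text{every vector in $V$ with at most $k$ non-zero entries lies in $V_1\cup V_2$.}
\end{equation}

\emph{Step 1: a face with two free components.} The affine function
\[
\langle\I-\Pi_{V+W},X\rangle+\langle\Pi_W,\I-X\rangle
\]
is nonnegative on $\mc X$. Its zero set $\mc X'\subseteq\mc X$ consists of the $X$ whose range contains $W$ and lies in $V+W$. By Lemma~\ref{lem:basic}(c), $\conv\mc X'$ is a conic shadow.

Each $X\in\mc X'$ equals $\Pi_W+P$, where $P$ is the projection onto a plane in $V$. The vectors $v_l=\Pi_Vu_l$ are obtained from the $u_l$ by setting the coordinates of $W$ to zero. So they lie in $V_1\cup V_2$ by \eqref{split}, and $P=\sum_lv_lv_l^\top$. Suppose that the plane lies in neither $V_1$ nor $V_2$. Then it meets each of them in a line, and
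\[
P=\lambda\,(J_1a)(J_1a)^\top+\lambda'\,(J_2b)(J_2b)^\top
\]
for unit vectors $a,b$ and some $\lambda,\lambda'>0$. The vectors $J_1a$ and $J_2b$ are independent and are fixed by $P$. This forces them to be orthogonal, and it forces $\lambda=\lambda'=1$. By (a), $b^\top Ea=0$. Conversely, by (a) and (b), every pair of unit vectors with $b^\top Ea=0$ gives an element of $\mc X'$. Its components are $J_1a$, $J_2b$ and the coordinate vectors of $W$.

\emph{Step 2: one component in each subspace.} Let $J^\dag$ be the pseudoinverse of $J=[\,J_1\ \ J_2\,]$. Then $J^\dag J=\I$, and $J^\dag$ vanishes on $W$. By Step 1, for $X\in\mc X'$ the matrix $J^\dag X(J^\dag)^\top$ is block diagonal, with blocks $X_1\in S^3$ and $X_2\in S^7$. Consider the linear function
\[
\Lambda(X)=\big\langle\diag(1,0,0)-\tfrac14\I,\ X_1\big\rangle+\big\langle\diag(1,-1,-1,-1,-2,-2,-2)+\tfrac14\I,\ X_2\big\rangle .
\]
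There are three cases.
\begin{itemize}
\item If the plane lies in $V_1$, then $X_1$ is a projection of rank two and $X_2=0$. So $\Lambda(X)\le\frac34-\frac14=\frac12$.
\item If the plane lies in $V_2$, then $X_2$ is a projection of rank two and $X_1=0$. So $\Lambda(X)\le\frac54-\frac34=\frac12$.
\item Otherwise $(X_1,X_2)=(aa^\top,bb^\top)$, and $\Lambda(X)$ is the left side of \eqref{ineq}.
\end{itemize}
Thus $1-\Lambda\ge0$ on $\mc X'$, with equality exactly at the equality pairs of Lemma~\ref{lem:ineq}. By Lemma~\ref{lem:basic}(c), the convex hull of the corresponding matrices $X$ is a conic shadow. Its image under the linear map $X\mapsto X_2$ is $\mc B$. This contradicts Proposition~\ref{prop:B}.
\end{proof}

\section{Three Extensions}\label{sec:ext}
We finish with two other versions of sparse PCA and a problem from nonconvex quadratic optimization.

\subsection{Sparse PCA with a Shared Sparsity Budget}
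\citet{cp} also study the model in which the separate bounds in \eqref{spca} are replaced by a single budget $\sum_l\|u_l\|_0\le K$.

\begin{corollary}
Let $r\ge2$, and suppose that $k=\lfloor(K-r+2)/2\rfloor$ satisfies $44\le k\le p-r-32$. Then both conclusions of Theorem~\ref{thm:main} hold for the problem with shared budget $K$.
\end{corollary}
\begin{proof}
Repeat the proof of Theorem~\ref{thm:main} with $(n_0,n_1)=(k-34,34)$. This uses $k+34+r-2\le p$ coordinates. The solutions constructed in Step 1 have at most $2k+r-2\le K$ non-zero entries, so they remain feasible. It remains to check that every $v_l$ lies in $V_1\cup V_2$ when $X\in\mc X'$.

Each coordinate of $W$ is used by some component, so $\sum_l\|v_l\|_0\le K-(r-2)\le2k+1$. At least two of the $v_l$ are non-zero. If one of them lay outside $V_1\cup V_2$, parts (c) and (d) of Lemma~\ref{lem:embed} would give $\sum_l\|v_l\|_0\ge(k-15)+(k+17)=2k+2$.
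\end{proof}

\subsection{Non-Negative Sparse PCA}
\citet{bcp} observe that their reformulation does not carry over to one component with the extra constraint $u_1\ge0$, although a doubly non-negative relaxation is exact for $k\le4$. Proposition~\ref{prop:equiv} and a theorem of \citet{bkt} show that no other MISDO formulation does better.

\begin{corollary}
Let $1\le k\le p$. Problem~\eqref{spca} with $r=1$ and $u_1\ge0$ has an exact set that is representable with semidefinite cones and integer variables if and only if $k\le4$.
\end{corollary}
\begin{proof}
Let $\mc X$ be the set of feasible matrices $u_1u_1^\top$. By the semidefinite version of Proposition~\ref{prop:equiv}, we must decide whether $\conv\mc X$ is a spectrahedral shadow.

Positive semidefinite matrices of order at most four with non-negative entries are completely positive \citep{mm}. So for $k\le4$, the set $\conv\mc X$ is the convex hull of finitely many compact spectrahedra, and Lemma~\ref{lem:basic}(b) applies.

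Let $k\ge5$, and suppose that $\conv\mc X$ is a spectrahedral shadow. By Lemma~\ref{lem:basic}(c), so is its face supported on the first five coordinates. By Lemma~\ref{lem:basic}(a), so is the cone of linear functions on $S^5$ that are nonnegative on this face. This is the cone of $5\times5$ copositive matrices, which \citet{bkt} prove is not a spectrahedral shadow.
\end{proof}

\subsection{The Two-Trust-Region Subproblem}
Optimizing a quadratic function over one ellipsoid has an exact semidefinite formulation, by the S-lemma. The problem with two ellipsoids \citep{cdt} can be solved to any accuracy in polynomial time \citep{bienstock}, and several papers have sought to describe its lifted convex hull by conic constraints \citep{ba,yb,anstreicher}. To our knowledge, it was not known whether a finite description always exists. Theorem~\ref{thm:test} shows that it does not.

\begin{theorem}\label{thm:ttrs}
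Let $q_1,q_2$ be quadratic polynomials on $\R^n$ with positive definite quadratic parts $A_1,A_2$. Suppose that they have a common zero at which
\begin{enumerate}
\item[(i)] the gradients are linearly independent, and
\item[(ii)] on the subspace $T$ orthogonal to both gradients, $A_2$ has at least three distinct eigenvalues relative to $A_1$.
\end{enumerate}
Then $\mc H=\conv\{(x,xx^\top):q_1(x)\le0,\ q_2(x)\le0\}$ is not a conic shadow. Nor is it the closed convex hull of a mixed-integer conic representable set.
\end{theorem}
\begin{remark}
Condition (ii) requires $n\ge5$. The constraints $\sum_{i=1}^5x_i^2\le1$ and $\sum_{i=1}^5i\,x_i^2\le3$ satisfy both conditions at $(1,0,0,0,1)/\sqrt2$, where the relative eigenvalues are $2,3,4$.
\end{remark}
\begin{proof}[Proof of Theorem~\ref{thm:ttrs}]
Since $\mc H$ is bounded, the second claim follows from the first by Lemma~\ref{lem:integer}. Suppose that $\mc H$ is a conic shadow, and let $\mc Q=\{x:q_1(x)=q_2(x)=0\}$. Applying Lemma~\ref{lem:basic}(c) to $-q_1-q_2$ shows that $\mc C=\conv\{(x,xx^\top):x\in\mc Q\}$ is a conic shadow.

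Near the given zero, $\mc Q$ is an analytic semialgebraic graph over an open subset of $T$, and (i) and (ii) hold at all its points. Apply Theorem~\ref{thm:test} to this parametrization. Let $x^*$ be the resulting point, and let $T$ now denote the tangent space at $x^*$.

Choose a relative eigenvalue $\mu$ on $T$ that is neither the smallest nor the largest. By simultaneous diagonalization, $T$ has coordinates $t=(t_1,t_2,t_3,t')$ in which the quadratic forms of $A_1$ and $A_2-\mu A_1$ are
\[
t_1^2+g_1(t_2,t_3,t')\qquad\text{and}\qquad t_2t_3+g_2(t')
\]
for some quadratic forms $g_1,g_2$. Complete $t$ to affine coordinates centered at $x^*$ by letting $-\nu_1$ and $-\nu_2$ be the linear parts of $q_1$ and $q_2-\mu q_1$ at $x^*$. The equations of $\mc Q$ become
\begin{equation}\label{local}
\nu_1=t_1^2+g_1(t_2,t_3,t')+e_1(t,\nu),\qquad \nu_2=t_2t_3+g_2(t')+e_2(t,\nu),
\end{equation}
where $e_1,e_2$ are quadratic forms in which every monomial contains $\nu_1$ or $\nu_2$.

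Give weight $4$ to $t_1$, weight $5$ to $t_2$ and $t_3$, weight $6$ to the entries of $t'$, weight $8$ to $\nu_1$ and weight $10$ to $\nu_2$. For $x\in\mc Q$, let $\xi_\eps(x)\in\R^{n+1}$ consist of an entry $\xi_0=1$, followed by the coordinates of $x$, each divided by $\eps$ to the power of its weight. Every monomial of $e_1,e_2$ and $g_2$ has weight at least $12$, and every monomial of $g_1$ has weight at least $10$. So \eqref{local} gives two homogeneous quadratic equations for $\xi_\eps(x)$, whose coefficients converge as $\eps\downarrow0$ to those of
\begin{equation}\label{limit}
\xi_0\nu_1=t_1^2,\qquad \xi_0\nu_2=t_2t_3 .
\end{equation}
Here we keep the names $t,\nu$ for the entries of $\xi$.

The quadratic form $Q(\xi)=\nu_1^2+\nu_2^2+t_2^2+t_3^2-4t_1\nu_2$ is nonnegative on the solutions of \eqref{limit}. Indeed, it equals $f_2$ when $\xi_0=1$, and $t_1=0$ when $\xi_0=0$. Fix $\gamma>0$. By compactness of the unit sphere, $Q(\xi)+\gamma\|\xi\|^2$ is positive on all non-zero solutions of the perturbed equations once $\eps$ is small. Hence
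\[
Q(\xi_\eps(x))+\gamma\|\xi_\eps(x)\|^2
\]
is a quadratic polynomial in $x$ that is nonnegative on all of $\mc Q$. It defines a function $\ell_\eps\in\mc C^+$.

Near $x^*$, parametrize $\mc Q$ analytically by $t$, set $t'=0$, and substitute $(\eps^4t_1,\eps^5t_2,\eps^5t_3)$. Then $\nu=O(\eps^8)$, so $e_1$ and $e_2$ are $O(\eps^{12})$. By \eqref{local}, $\eps^{-8}\nu_1\to t_1^2$ and $\eps^{-10}\nu_2\to t_2t_3$, uniformly on bounded sets. Theorem~\ref{thm:test} now shows that
\[
f_2(t)+\gamma\big(1+t_1^2+t_2^2+t_3^2+t_1^4+t_2^2t_3^2\big)
\]
is a sum of squares for every $\gamma>0$. The sums of squares of degree at most four form a closed cone, so $f_2$ is a sum of squares. This contradicts Remark~\ref{rem:cl}.
\end{proof}

\end{document}
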